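# RANDOM ALLOCATION THROUGH MULTIMODULARITY, WITH APPLICATION TO PARALLEL QUEUES WITH RESEQUENCING

Claude

*Autonomous unpublished manuscript*

Suppose jobs are divided among $m$ facilities, either in random order according to quotas $\mathbf r$ or independently according to probabilities $\mathbf p$, and the system responds when its slowest facility does. We show that the system response is Schur convex in $\mathbf r$ and in $\mathbf p$ in the usual stochastic ordering, provided that the facilities are independent and identical and that the distribution function of a facility's response is *log-multimodular* in its set of jobs. Our main application is to identical parallel queues with resequencing, for which Liyanage and Shanthikumar (1993) proved Schur convexity of the stationary sojourn time in the increasing convex ordering under Poisson arrivals. We obtain the usual stochastic ordering for every exogenous arrival process when the service time distribution function is log-concave. We also obtain it for every service time distribution in steady state under Poisson arrivals and Bernoulli routing. It can fail when neither assumption holds. In addition we prove that log-multimodular set functions have ultra-log-concave rank sequences, and we give a transposition result for servers whose service time distributions are exponential tilts of one log-concave distribution function.

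*AMS subject classification.* 60E15, 60K25, 05A20.

*Key words and phrases.* Stochastic Schur convexity, stochastic transposition increasingness, multimodularity, Bernoulli routing, resequencing queue, ultra-log-concavity.

## 1. Introduction

Suppose that $R$ jobs, numbered $1,\dots,R$, are to be divided among $m$ facilities. When given the set $S$ of jobs, facility $i$ produces a random response $X_i(S)$. The facilities act independently of each other and of the division. If they receive the sets $S_1,\dots,S_m$, the system response is $Y=\max_i X_i(S_i)$.

We study two ways of choosing these sets. Under *quota routing*, $(S_1,\dots,S_m)$ is uniformly distributed over the partitions with $|S_i|=r_i$. Under *Bernoulli routing*, each job goes independently to facility $i$ with probability $p_i$. Writing $Y(\mathbf r)$ and $Y(\mathbf p)$ for the two responses, we have the allocation problems

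$$\min\Big\{Eg(Y(\mathbf r)):\sum_i r_i=R\Big\}\quad\text{and}\quad\min\Big\{Eg(Y(\mathbf p)):\sum_i p_i=1\Big\},\tag{1.1}$$

where $g$ is increasing.

For example, let the facilities be first-come first-served queues, and let a customer leave only when all earlier customers have left. The departure time of customer $R$ is then a response of this form. For identical servers, Poisson arrivals and Bernoulli routing, Liyanage and Shanthikumar (1993, Section 4.1) showed that the stationary sojourn time is Schur convex in $\mathbf p$ in the increasing convex ordering. Their argument requires $g$ to be convex, so it does not cover the probability of missing a deadline. It also relies on the independence of the workloads, which comes from the Poisson assumption.

It is natural to ask whether a more even allocation lowers the probability of missing *every* deadline, and whether the arrival process matters. For identical servers we find the following.

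(a) If the service time distribution function is log-concave, the answer is yes for every customer, for both kinds of routing, and for every arrival process that is independent of the service times and the routing. The same holds for the probability of missing at least one of several deadlines (Theorem 4.2).

(b) For Poisson arrivals and Bernoulli routing, the answer is yes in steady state for every service time distribution (Theorem 4.4).

(c) If neither assumption is made, the answer can be no, even in steady state (Example 4.5).

Statement (a) comes from a general theorem on (1.1), in which multimodularity takes the place of the independence of the workloads (Section 2). For facilities that are not identical we give conditions for stochastic transposition monotonicity and for log-concavity (Section 3). Section 4 treats the resequencing queue and a class of reliability systems.

## 2. Stochastic Schur Convexity

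In this section we define log-multimodular set functions and show that they make $Y$ stochastically Schur convex. The words 'increasing' and 'decreasing' are used in the weak sense. We write $\ge_m$ for majorization (see Marshall and Olkin (1979)), and $\vee,\wedge$ for the coordinatewise maximum and minimum.

DEFINITION 2.1 (Liyanage and Shanthikumar (1993)) We write $\{Z(\mathbf x)\}\in S\text{-}SchurCX(st)$ if $\mathbf x\ge_m\mathbf x'$ implies $Z(\mathbf x)\ge_{st}Z(\mathbf x')$. Equivalently, $P\{Z(\mathbf x)\le y\}$ is Schur concave in $\mathbf x$ for every $y$.

For a fixed $y$ put $w_i(S)=P\{X_i(S)\le y\}$. Then $P\{Y\le y\}$ equals

$$\Phi=E\prod_{i=1}^m w_i(S_i).\tag{2.1}$$

We write $\Phi(\mathbf r)$ or $\Phi(\mathbf p)$ according to the routing.

Let $J$ be an ordered set of $n$ jobs, identified with $\{1,\dots,n\}$. A *path* is a vector $H=(H_0,\dots,H_n)\in\mathbb Z^{n+1}$ whose steps $H_t-H_{t-1}$ are all 0 or 1. Its set of jobs is $S(H)=\{t:H_t>H_{t-1}\}$. For a set function $w$ we abbreviate $w(S(H))$ to $w(H)$. The maximum and the minimum of two paths are again paths.

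DEFINITION 2.2 A function $w:2^J\to[0,\infty)$ is *log-multimodular* if for all paths $H,H'$, whatever their starting heights,

$$w(H)\,w(H')\le w(H\vee H')\,w(H\wedge H').\tag{2.2}$$

This says that $-\log w$ is multimodular in the sense of Hajek (1985), as reformulated by Murota (2005).

LEMMA 2.3 *Let $w$ and $w'$ be log-multimodular on $J$.*

*(i) The functions $ww'$ and $S\mapsto w(J\setminus S)$ are log-multimodular.*

*(ii) If $J'\subset J$ and $C\subset J\setminus J'$, then $S\mapsto w(S\cup C)$ is log-multimodular on $J'$.*

*(iii) $w$ is a limit of strictly positive log-multimodular functions.*

PROOF The claim for products is clear. The map $(H_t)\mapsto(t-H_t)$ complements the set of jobs and exchanges $\vee$ with $\wedge$, which completes (i). For (ii), extend each path on $J'$ by a step of size $1\{t\in C\}$ at every job $t\notin J'$. This extension commutes with $\vee$ and $\wedge$.

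For (iii) we may assume $w\not\equiv0$. For $0<\epsilon<1$ put
$$w_\epsilon(H)=\max_{\hat H}w(\hat H)\,\epsilon^{\|H-\hat H\|_1},$$
where $\hat H$ runs over all paths. This function is positive, depends only on $S(H)$, and tends to $w$ as $\epsilon\to0$. It inherits (2.2) because
$$\|H\vee H'-\hat H\vee\hat H'\|_1+\|H\wedge H'-\hat H\wedge\hat H'\|_1\le\|H-\hat H\|_1+\|H'-\hat H'\|_1.\qquad\square$$

We need two known inequalities. The first is the four functions theorem of Ahlswede and Daykin (1978), in the form given by Karlin and Rinott (1980). The second is the one-dimensional case of Theorem 1.3 of Halikias, Klartag and Slomka (2021).

LEMMA 2.4 *Let $f_1,\dots,f_4$ be nonnegative measurable functions.*

*(i) Let $\nu$ be a product of $\sigma$-finite measures on $\mathbb R^d$, for instance counting measure on $\mathbb Z^d$. If $f_1(u)f_2(v)\le f_3(u\wedge v)f_4(u\vee v)$ for all $u,v$, then $\int f_1d\nu\int f_2d\nu\le\int f_3d\nu\int f_4d\nu$.*

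*(ii) Let $\tau:\mathbb Z^2\to\mathbb Z$ be increasing in each variable and satisfy $\tau(u+z,v+z)=\tau(u,v)+z$. If $f_1(u)f_2(v)\le f_3(\tau(u,v))f_4(u+v-\tau(u,v))$ for all $u,v\in\mathbb Z$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.*

The key step is the next theorem. It says that the relative cost of adding a given job to a set grows with the size of that set, once the composition of the set has been summed out.

THEOREM 2.5 *Let $w$ be log-multimodular on $J$. For $t\in J$ put*
$$a_k(t)=\sum_S w(S\cup\{t\}),\qquad b_k(t)=\sum_S w(S),$$
*where both sums are over the $k$-element subsets of $J\setminus\{t\}$. Then*

$$a_k(t)\,b_l(t)\le a_l(t)\,b_k(t),\qquad 0\le l\le k\le n-1.\tag{2.3}$$

PROOF By Lemma 2.3 (iii) we may assume $w>0$. It then suffices to treat $k=l+1$.

For $\alpha\in\mathbb Z^4$ let $M(\alpha)$ be the sum of $w(H)$ over the paths with $(H_0,H_{t-1},H_t,H_n)=\alpha$. Adding the same integer to all four coordinates does not change $M$. By (2.2) and Lemma 2.4 (i),

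$$M(\alpha)M(\alpha')\le M(\alpha\vee\alpha')M(\alpha\wedge\alpha').\tag{2.4}$$

Define
$$\begin{aligned}f_1(u)&=M(0,u,u+1,l+2), & f_2(v)&=M(0,v,v,l),\\ f_3(u)&=M(0,u,u+1,l+1), & f_4(v)&=M(0,v,v,l+1).\end{aligned}$$
Their sums over $\mathbb Z$ are $a_{l+1}(t)$, $b_l(t)$, $a_l(t)$ and $b_{l+1}(t)$, respectively. Apply (2.4) to
$$\alpha=(0,u,u+1,l+2),\qquad\alpha'=(1,v+1,v+1,l+1),$$
for which $M(\alpha)=f_1(u)$ and $M(\alpha')=f_2(v)$.

If $u>v$, the maximum is $(1,u,u+1,l+2)$ and the minimum is $(0,v+1,v+1,l+1)$. Hence $f_1(u)f_2(v)\le f_3(u-1)f_4(v+1)$.

If $u\le v$, the maximum is $(1,v+1,v+1,l+2)$ and the minimum is $(0,u,u+1,l+1)$. Hence $f_1(u)f_2(v)\le f_3(u)f_4(v)$.

The map $\tau(u,v)=u-1\{u>v\}$ is increasing in each variable and commutes with translations. Lemma 2.4 (ii) now gives (2.3). $\square$

For a set function $W$ on $J$, let $c_k(W)$ denote its average over the $k$-element subsets.

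COROLLARY 2.6 *If $W$ is log-multimodular and $W(S)=W(J\setminus S)$ for all $S$, then $c_{k+1}(W)\le c_k(W)$ for $(n-1)/2\le k\le n-1$.*

PROOF Take $l=n-1-k$ in (2.3), applied to $W$. By symmetry $b_l(t)=a_k(t)$ and $a_l(t)=b_k(t)$, so that $a_k(t)\le b_k(t)$. Now sum over $t$, using
$$\sum_t a_k(t)=n\binom{n-1}{k}c_{k+1}(W),\qquad\sum_t b_k(t)=n\binom{n-1}{k}c_k(W).\qquad\square$$

THEOREM 2.7 *Suppose $w_1=\dots=w_m=w$ is log-multimodular. Then $\Phi(\mathbf r)$ and $\Phi(\mathbf p)$ are Schur concave. If the hypothesis holds for every $y$, then $\{Y(\mathbf r)\}$ and $\{Y(\mathbf p)\}$ are in $S\text{-}SchurCX(st)$. In that case (1.1) is solved, for every increasing $g$, by quotas that differ by at most one and by equal probabilities.*

PROOF Since $\Phi$ is symmetric, it suffices to consider transfers between the first two coordinates, and unit transfers in the case of quotas. Such transfers do not affect the law of $(S_3,\dots,S_m)$. Condition on these sets, and let $J$ be the set of the $n$ remaining jobs.

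By Lemma 2.3, $W(S)=w(S)w(J\setminus S)$ satisfies the hypotheses of Corollary 2.6. Write $c_k=c_k(W)$. Under quota routing the conditional mean of $w(S_1)w(S_2)$ is $c_{r_1}$. If $r_1\ge r_2+2$, the corollary gives $c_{r_1}\le c_{r_1-1}$, as required.

Under Bernoulli routing the conditional mean is $\sum_k\binom nk\theta^k(1-\theta)^{n-k}c_k$, where $\theta=p_1/(p_1+p_2)$. Its derivative in $\theta$ is
$$n\sum_{k=0}^{n-1}\binom{n-1}{k}\theta^k(1-\theta)^{n-1-k}(c_{k+1}-c_k).$$
The differences with indices $k$ and $n-1-k$ are negatives of each other, and the one with the larger index is nonpositive. For $\theta\ge1/2$ that one also has the larger weight. The derivative is therefore nonpositive for $\theta\ge1/2$. $\square$

The closest earlier result that we know for dependent classes is that of Fadnavis (2011). She proved that $\Phi(\mathbf p)$ is Schur concave when $w$ is the indicator of the independent sets of a claw-free graph, and showed that this can fail for stars. Her constraints are on pairs of jobs. Theorem 2.7 uses a linear order of the jobs instead, and allows weights and interactions of any order.

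## 3. Stochastic Transposition Increasingness

In this section the facilities may differ. We first give a condition under which a better facility should receive the larger allocation. We then prove a log-concavity property that needs no comparison between facilities.

Following Liyanage and Shanthikumar (1993), we write $\{Z(\mathbf x)\}\in S\text{-}TD(st)$ if interchanging two coordinates of $\mathbf x$ so that the larger comes first makes $Z(\mathbf x)$ stochastically smaller.

For sets $S,S'$, let $H,H'$ be their paths starting at height 0, and put $S\vee S'=S(H\vee H')$ and $S\wedge S'=S(H\wedge H')$. These two sets have sizes $|S|\vee|S'|$ and $|S|\wedge|S'|$. They lie in $S\cup S'$, and they are unchanged if jobs outside $S\cup S'$ are deleted.

DEFINITION 3.1 We write $w_1\succeq w_2$ if $w_1(S)w_2(S')\le w_1(S\vee S')w_2(S\wedge S')$ for all $S,S'$.

THEOREM 3.2 *Suppose $w_1\succeq w_2$. If $r_1\ge r_2$ $[p_1\ge p_2]$, then interchanging the first two coordinates does not increase $\Phi(\mathbf r)$ $[\Phi(\mathbf p)]$. Hence, if $w_i\succeq w_j$ for all $i<j$ and all $y$, then $\{Y(\mathbf r)\}$ and $\{Y(\mathbf p)\}$ are in $S\text{-}TD(st)$.*

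PROOF Condition on $S_3,\dots,S_m$ and define $J$, $n$ and $\theta$ as in the proof of Theorem 2.7. Put $W(S)=w_1(S)w_2(J\setminus S)$ and $\tilde W(S)=W(J\setminus S)$. Apply Definition 3.1 to the pairs $(S,S')$ and $(J\setminus S',J\setminus S)$. Since complementation exchanges $\vee$ and $\wedge$, the product of the two inequalities is
$$W(S)\tilde W(S')\le W(S\vee S')\tilde W(S\wedge S').$$

Let $\pi_k=\sum_{|S|=k}W(S)$ and let $k\ge n/2$. Apply Lemma 2.4 (i) to the paths of sets with $|S|=n-k$ and $|S'|=k$. This gives $\pi_{n-k}^2\le\pi_k^2$, which is the claim for quotas. Under Bernoulli routing the interchange lowers the conditional mean of $w_1(S_1)w_2(S_2)$ by
$$\sum_{k>n/2}(\pi_k-\pi_{n-k})\{\theta^k(1-\theta)^{n-k}-\theta^{n-k}(1-\theta)^k\}\ge0.\qquad\square$$

THEOREM 3.3 *If $w$ is log-multimodular, then the sequence $c_0(w),\dots,c_n(w)$ is log-concave and has no internal zeros. That is, the rank sequence $\sum_{|S|=k}w(S)$ is ultra-log-concave. Consequently, if $m=2$ and $w_1,w_2$ are log-multimodular, then $\Phi(\mathbf r)$ is log-concave in $r_1$ and $\Phi(\mathbf p)$ is log-concave in $p_1$.*

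PROOF Theorem 1 of Kahn and Neiman (2011) states that the first conclusion holds for a positive $w$ under the following condition. For every $J'\subset J$ of even size $2k\ge2$ and every $C\subset J\setminus J'$, the function
$$W(S)=w(S\cup C)\,w((J'\setminus S)\cup C),\qquad S\subset J',$$
satisfies $c_k(W)\ge c_{k-1}(W)$.

Here $W$ is log-multimodular by Lemma 2.3 and is invariant under complementation. Corollary 2.6 therefore gives $c_k(W)\ge c_{k+1}(W)=c_{k-1}(W)$. For general $w$ use Lemma 2.3 (iii). The inequalities $c_j^{\,l-i}\ge c_i^{\,l-j}c_l^{\,j-i}$, $i<j<l$, pass to the limit and exclude internal zeros.

For $m=2$, apply this to $w_1(S)w_2(J\setminus S)$, where $J$ is the set of all jobs. Then $\Phi(\mathbf r)=c_{r_1}$ and $\Phi(\mathbf p)=\sum_k\binom Rkc_kp_1^kp_2^{R-k}$. A homogeneous polynomial in two variables with ultra-log-concave coefficients is log-concave on the positive quadrant (see Brändén and Huh (2020)). $\square$

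That lattice conditions such as (2.2) yield ordinary log-concavity of height differences is familiar from random surfaces (Sheffield (2005)). The point of Theorem 3.3 is the normalization by $\binom nk$, with which equality holds for constant $w$. Liggett's (1997) theorem on convolutions of ultra-log-concave sequences is the special case in which $w$ is a product of log-concave functions of the numbers of jobs in two adjacent intervals.

## 4. Applications

Multimodularity of expected workloads is a standard tool for constructing optimal deterministic routing sequences (Hajek (1985), Altman, Gaujal and Hordijk (2000)). We need it here for the logarithm of a probability, in order to compare random routings.

### 4.1 *Parallel Queues with Resequencing*

Customers $1,\dots,R$ arrive at times $0\le A_1\le\dots\le A_R$ to an initially empty system of $m$ first-come first-served single-server queues. Service times are independent, with distribution function $G_i$ at server $i$. The arrival times may have any joint law. Arrivals, service times and routing are mutually independent. If customer $j$ completes service at time $C_j$, then it departs at time $D_j=\max_{l\le j}C_l$, and its sojourn time is $T_j=D_j-A_j$.

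We call a distribution function $G$ on $[0,\infty)$ log-concave if $\log G$ is concave on $\{G>0\}$. This is much weaker than log-concavity of a density. It holds for constant service times, for all log-concave or decreasing densities, and for the gamma, Weibull, lognormal and Pareto laws (see Bagnoli and Bergstrom (2005)).

LEMMA 4.1 *Let $G$ be log-concave, and fix $0\le\alpha_1\le\dots\le\alpha_R$ and $d_1\le\dots\le d_R\le\infty$. A single server with service time distribution $G$ receives only the jobs $j\in S$, at the times $\alpha_j$. Let $w(S)$ be the probability that it completes every $j\in S$ by time $d_j$. Then $w$ is log-multimodular.*

PROOF Let $B$ have distribution $G$. For a function $g$ on $[0,\infty)$ put
$$K_jg(x)=E\big[g((x\vee\alpha_j)+B)\,1\{(x\vee\alpha_j)+B\le d_j\}\big].$$
Here $x$ stands for the time at which the server becomes free. For $S=\{s_1<\dots<s_k\}$ we have $w(S)=K_{s_1}\cdots K_{s_k}1(0)$.

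Call a quadruple $(g_1,g_2,g_3,g_4)$ of bounded, nonnegative, decreasing functions *admissible* if
$$g_1(x)g_2(y)\le g_3(x\wedge y)g_4(x\vee y),\qquad x,y\ge0.$$
We claim that for an admissible quadruple and any jobs $i,j$,

$$(K_ig_1,\;K_jg_2,\;K_{i\wedge j}g_3,\;K_{i\vee j}g_4)\ \text{ is admissible.}\tag{4.1}$$

Each $K_j$ consists of three operations, which we treat in turn.

First, the indicators of $[0,d_i]$, $[0,d_j]$, $[0,d_{i\wedge j}]$ and $[0,d_{i\vee j}]$ form an admissible quadruple. Termwise products of admissible quadruples are admissible.

Second, replacing each $g(x)$ by $Eg(x+B)$ preserves admissibility. By the symmetry between $g_1$ and $g_2$ we may assume $x\le y$. If $\Delta=y-x>0$, log-concavity shows that $G(b-\Delta)/G(b)$, taken to be 0 where $G(b)=0$, is the distribution function of some $Z\ge0$. If $\Delta=0$, let $Z=0$. With $Z$ independent of $B$, we have $B\vee Z=_{st}B+\Delta$, a standard description of the reversed hazard rate ordering. Since $g_3$ is decreasing, for all $u,v,z\ge0$,
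$$g_1(x+u)\,g_2(x+(v\vee z))\le g_3(x+(u\wedge v))\,g_4(x+(u\vee v\vee z)).$$
For fixed $z$, apply Lemma 2.4 (i) with $\nu=G$, and then average over $Z$. This gives
$$Eg_1(x+B)\,Eg_2(y+B)\le Eg_3(x+B)\,Eg_4(y+B).$$

Third, we may compose the four functions with $x\mapsto x\vee\alpha$, where $\alpha=\alpha_i,\alpha_j,\alpha_{i\wedge j},\alpha_{i\vee j}$ respectively. This is because $g_3$ is decreasing and
$$(x\vee\alpha_i)\wedge(y\vee\alpha_j)\ge(x\wedge y)\vee\alpha_{i\wedge j},\qquad(x\vee\alpha_i)\vee(y\vee\alpha_j)=(x\vee y)\vee\alpha_{i\vee j}.$$
This proves (4.1).

Now let $H,H'$ be paths with $H_0\ge H_0'$. If $H_0\ge H'_R$, then $H\ge H'$ and (2.2) is trivial. Otherwise put $L=H_R\wedge H'_R\ge H_0$. The *job of a path at level $\ell$* is the job at which it rises from $\ell-1$ to $\ell$. We compose the operators of the four paths
$$H,\quad H',\quad H\vee H',\quad H\wedge H'$$
level by level, from the top down.

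Above level $L$, the path that ends higher has the same jobs as $H\vee H'$, and the other two paths have none. These levels produce $(f,1,f,1)$ or $(1,f,f,1)$ with $f$ decreasing, and both quadruples are admissible.

At each level $\ell$ with $H_0<\ell\le L$, the four jobs have the form $i,\ j,\ i\wedge j,\ i\vee j$. By (4.1) we arrive at an admissible quadruple $(g_1,\dots,g_4)$. In particular
$$g_1(0)g_2(y)\le g_3(0)g_4(y),\qquad y\ge0.$$

At the remaining levels $H_0'<\ell\le H_0$, the paths $H'$ and $H\wedge H'$ have the same jobs, and the other two have none. Apply the corresponding positive linear operators in the variable $y$ and evaluate at 0. The result is (2.2). $\square$

THEOREM 4.2 *Suppose $G_1=\dots=G_m=G$ is log-concave. Then for all $x_1,\dots,x_R\in[0,\infty]$,*

$$P\{T_1\le x_1,\dots,T_R\le x_R\}\tag{4.2}$$

*is Schur concave in $\mathbf r$ under quota routing, and in $\mathbf p$ under Bernoulli routing. In particular each $T_j$, the largest sojourn time $\max_jT_j$, and the total number of customers present at any fixed time are in $S\text{-}SchurCX(st)$.*

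PROOF Schur concavity is preserved by mixing, so we condition on the arrival times. The event in (4.2) is $\{C_j\le d_j\text{ for all }j\}$, where $d_j=\min_{l\ge j}(A_l+x_l)$ is increasing in $j$. Given the routing, the servers are independent. Hence (4.2) has the form (2.1), with $w$ as in Lemma 4.1, and Theorem 2.7 applies.

For the last assertion, suppose $n$ customers have arrived by time $t$, and let $k<n$. At most $k$ customers are present at time $t$ if and only if $D_{n-k}\le t$. $\square$

Under Bernoulli routing $R$ is arbitrary. The comparison therefore passes to the stationary sojourn time whenever $T_j$ converges in distribution.

The optimality of equal probabilities for parallel $GI/GI/1$ queues was studied by Gün, Jean-Marie, Makowski and Tedijanto (1990). For the sojourn time including resequencing, Jean-Marie and Gün (1993) and Liyanage and Shanthikumar (1993) obtained the increasing convex ordering. Chang (1992) treats load balancing through test functions that are symmetric, submodular and convex in each variable, which excludes the indicator of a missed deadline. Koole (1996) obtained a pathwise stochastic comparison of departure times, for exponential servers and without resequencing.

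We turn to unequal servers.

THEOREM 4.3 *(i) Let $m=2$, let $G_1$ and $G_2$ be log-concave, and let the arrival times be deterministic. Then (4.2) is log-concave in $r_1$ and in $p_1$.*

*(ii) Let $G$ be log-concave and $G_i(db)=z_i^{-1}e^{-\mu_ib}G(db)$, where $\mu_1\ge\dots\ge\mu_m\ge0$ and the $z_i$ are normalizing constants. Then for any arrival process, $\{T_R(\mathbf r)\}$ and $\{T_R(\mathbf p)\}$ are in $S\text{-}TD(st)$.*

Part (ii) includes exponential servers with decreasing rates, and gamma servers with a common shape parameter.

PROOF Part (i) follows from Lemma 4.1 and Theorem 3.3.

For (ii), condition on the arrival times. A server with customers $s_1>\dots>s_k$ and service times $B_{s_1},\dots,B_{s_k}$ finishes at time $\max_l(A_{s_l}+B_{s_1}+\dots+B_{s_l})$. Number the customers in reverse order. Then $P\{T_R\le x_0\}$ has the form (2.1), where $w_i$ is defined as in Lemma 4.1 with the law $G_i$, with $\alpha_j=0$ and with $d_j=A_R+x_0-A_{R+1-j}$. By Theorem 3.2 it suffices to prove $w_1\succeq w_2$, the other pairs being alike.

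Let $K_j^{(i)}$ and $K_j$ be the operators for $G_i$ and $G$, and put $e_i(x)=e^{-\mu_ix}$. Then

$$e_i\,K_j^{(i)}g=z_i^{-1}K_j(e_ig).\tag{4.3}$$

Repeat the last part of the proof of Lemma 4.1 for two paths starting at 0. Use $G_1$ for $H$ and $H\vee H'$, and $G_2$ for $H'$ and $H\wedge H'$.

The levels above $L$ produce $(g_1,\dots,g_4)=(f_1,1,f_1,1)$ or $(1,f_2,f_1,1)$. Here $f_i(x)$ is the probability that server $i$, free from time $x$, meets the deadlines of the jobs at those levels. Since $G_1\le_{st}G_2$ we have $f_2\le f_1$, so both quadruples are admissible. So is $(e_1,e_2,e_1,e_2)$, because $\mu_1\ge\mu_2\ge0$. Hence $(e_1g_1,e_2g_2,e_1g_3,e_2g_4)$ is admissible.

By (4.1) and (4.3) this remains true after each further level, since both sides of the inequality acquire the factor $(z_1z_2)^{-1}$. Evaluation at $x=y=0$ gives $w_1\succeq w_2$. $\square$

### 4.2 *Poisson Arrivals*

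We now take the model of Liyanage and Shanthikumar (1993). Arrivals are Poisson with rate $\lambda$, routing is Bernoulli, and the servers share an arbitrary service time distribution $G$ with mean $\beta\in(0,\infty)$. Let $T(\mathbf p)$ be the stationary sojourn time, defined for $\mathbf p$ in $\mathcal X=\{\mathbf p:\lambda\beta p_i<1\text{ for all }i\}$.

THEOREM 4.4 $\{T(\mathbf p),\ \mathbf p\in\mathcal X\}\in S\text{-}SchurCX(st)$.

PROOF Fix $x\ge0$. Let $V(a)$ be the stationary workload of an $M/G/1$ queue with arrival rate $a<1/\beta$, and let $B$ be an independent service time. Put
$$F(a)=P\{V(a)\le x\}>0,\qquad Q(a)=P\{V(a)+B\le x\}.$$
The sojourn time is the largest workload just after the arrival. The workloads are independent, and Poisson arrivals see time averages. With $a_i=\lambda p_i$ we therefore have

$$\lambda P\{T(\mathbf p)\le x\}=\sum_i a_iQ(a_i)\prod_{j\ne i}F(a_j).\tag{4.4}$$

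We need two facts. The first is the known stochastic convexity of the workload: *$F$ and $Q$ are smooth, decreasing and concave.* Indeed, let $\Sigma_k$ be a sum of $k$ independent variables with density $(1-G)/\beta$. For an independent $U$, the Pollaczek–Khinchine formula gives
$$P\{U+V(a)>x\}=P\{U>x\}+\sum_{k\ge1}(a\beta)^kP\{U+\Sigma_{k-1}\le x<U+\Sigma_k\}.$$
This power series has nonnegative coefficients. Take $U=0$ and $U=B$.

The second fact is that *$Q/F$ is decreasing.* Let $\xi(t)$ be the work arriving in $(0,t]$ minus $t$, so that $V(a)=_{st}\sup_t\xi(t)$. The process $\xi$ has no downward jumps and tends to $-\infty$. For $0\le u\le x$, the strong Markov property at the hitting time of $-u$ gives the classical identity (Takács (1967))
$$\frac{P\{V(a)\le x-u\}}{P\{V(a)\le x\}}=P\{\xi\text{ hits }-u\text{ before exceeding }x-u\}.$$
Adding arrivals raises $\xi$ and so shrinks the event on the right. Integrating over $u\in[0,x]$ with respect to $G$ proves the fact.

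As a function of $(a,b)=(a_1,a_2)$, the right side of (4.4) is a nonnegative linear combination of $F(a)F(b)$ and
$$\Psi(a,b)=aQ(a)F(b)+bQ(b)F(a).$$
The former is Schur concave because $F$ is log-concave. For the latter, let $a\ge b$ and write
$$\begin{aligned}\frac{\partial\Psi}{\partial a}-\frac{\partial\Psi}{\partial b}={}&[Q(a)F(b)-Q(b)F(a)]+(a-b)[Q'(a)F(b)-Q(a)F'(b)]\\&+b[Q'(a)F(b)-Q'(b)F(a)]+b[Q(b)F'(a)-Q(a)F'(b)].\end{aligned}$$
The first bracket is nonpositive because $Q/F$ is decreasing. The same fact and the log-concavity of $F$ give
$$Q'(a)\le Q(a)\frac{F'(a)}{F(a)}\le Q(a)\frac{F'(b)}{F(b)},$$
so the second bracket is nonpositive. The last two are nonpositive because $F$ and $Q$ are nonnegative, decreasing and concave. Hence (4.4) is Schur concave. $\square$

This strengthens the conclusion in Section 4.1 of Liyanage and Shanthikumar (1993) from $S\text{-}SchurCX(icx)$ to $S\text{-}SchurCX(st)$, under the same hypotheses.

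### 4.3 *Limits of the Results*

In both examples $m=2$ and routing is Bernoulli with probabilities $p$ and $q=1-p$. We use the fact that

$$pq^4+qp^4\ \text{ equals }0.0625\text{ at }p=0.5\text{ and }0.0657\text{ at }p=0.9.\tag{4.5}$$

The first example shows that log-concavity cannot be dropped from Theorem 4.2, nor the Poisson assumption from Theorem 4.4.

EXAMPLE 4.5 Fix an integer $L\ge5$. Let the service time be 1 with probability $\delta=0.9$, and $L$ otherwise. Batches of $L$ customers arrive at the times $0,L^2,2L^2,\dots$, so each batch finds the system empty. A server completes $k\le L$ jobs within time $L$ with probability $\delta^k+(1-\delta)1\{k=1\}$. For the $n$-th customer of a batch it follows that
$$P\{T_n\le L\}=\delta^n+n(1-\delta)\delta^{n-1}(pq^{n-1}+qp^{n-1})+2(1-\delta)^2pq\,1\{n=2\}.$$
By (4.5), the fifth customer is more likely to meet the deadline $L$ when $p=0.9$ than when $p=0.5$.

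The stationary sojourn time $T$ is the uniform mixture of $T_1,\dots,T_L$. As $L\to\infty$,
$$L\,P\{T\le L\}\to\frac{\delta}{1-\delta}+(1-\delta)\Big\{\frac{p}{(1-\delta q)^2}+\frac{q}{(1-\delta p)^2}\Big\}+2(1-\delta)^2pq.$$
This limit is $9.335\ldots$ at $p=0.5$ and $9.387\ldots$ at $p=0.9$. Thus for large $L$, equal probabilities do not stochastically minimize $T$.

The second example shows that the comparison (4.2) cannot be raised to the usual multivariate stochastic ordering, even for exponential servers.

EXAMPLE 4.6 Five customers arrive at time 0, and service times are exponential with mean 1. Let $N$ be the number of customers sent to the server of customer 1, including that customer. Let $\Gamma_k$ be an independent sum of $k$ unit exponentials. Given $T_1>x$, the work at that server is distributed as $x+\Gamma_N$. The work at the other server exceeds $x$ with probability tending to 0 as $x\to\infty$. Hence
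$$\lim_{x\to\infty}e^xP\{T_1>x,\ T_5>x+\epsilon\}=P\{\Gamma_N>\epsilon\}=1-\epsilon(pq^4+qp^4)+O(\epsilon^2).$$
By (4.5), for small $\epsilon$ and large $x$ this increasing event is less likely when $p=0.9$ than when $p=0.5$.

We do not claim that log-concavity of $G$ is necessary in Theorem 4.2. We also do not know whether the tilting assumption in Theorem 4.3 (ii) can be replaced by a stochastic ordering of log-concave $G_i$.

### 4.4 *Reliability Systems*

Let $n$ components be arranged in a line. Suppose the system works as long as every interval $I$ of components contains at most $u_I$ failed ones, where the $u_I$ are arbitrary nonnegative integers. The linear consecutive-$k$-out-of-$n$:F and $k$-within-$l$-out-of-$n$:F systems are of this kind. Suppose the components fail in a uniformly random order, and let $N$ be the number of component failures at which the system fails.

THEOREM 4.7 *The sequence $P\{N>k\}$, $k=0,\dots,n$, is log-concave. That is, $N$ has an increasing discrete failure rate.*

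PROOF Let $w(S)$ be the indicator that the system works when $S$ is the set of failed components. On paths it is the indicator of a family of constraints $H_t-H_s\le u$, each of which is preserved by $\vee$ and $\wedge$. Hence $w$ is log-multimodular. Since $P\{N>k\}=c_k(w)$, Theorem 3.3 applies. $\square$

In contrast, Hwang and Yao (1990) showed that for $k=2$ and $k=3$, with few exceptions, consecutive-$k$-out-of-$n$ systems do not preserve an increasing failure rate when age is measured in time.
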